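# The Limits of Stability–Information Generalization Bounds in Gaussian Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best rates that a recent family of generalization bounds, which combine algorithmic stability with $f$-information, can certify for Gaussian mean estimation. The loss is quadratic, the mean lies in the unit ball, and the covariance $\Sigma$ is known and has trace at most one. The sample mean then has excess risk and generalization error $O(1/n)$ in every dimension $d$.

We optimize over all algorithms and all $f$, and take the worst case over means and covariances. When one stability condition is shared by all samples and $d\ge n\log^{3/2}n$, the best certified rate has order $\min\{1,(d/n^4)^{1/3}\}$. For the most general bound in the family, which allows priors, disintegration and a separate analysis of each sample, the order is $\min\{1,\log(nd)/(n\log n)\}$ for all $d$. In Hilbert space, a nontrivial worst-case rate can be certified for some $n$ if and only if $\operatorname{tr}\Sigma^{1/2}<\infty$. This condition fails for Brownian motion.

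## 1 Introduction

We consider an algorithm that maps i.i.d. samples $Z_{[n]}=(Z_1,\dots,Z_n)$ and independent randomness $R$ to a hypothesis $W=\mathcal A(Z_{[n]},R)$. Its expected generalization error $\overline{\rm gen}$ is the mean difference between its population and empirical losses. Let $Z_{[n]\sim i}$ be the training set with $Z_i$ replaced by an independent copy $Z_i'$, and let $W_i'=\mathcal A(Z_{[n]\sim i},R)$. The sensitivity of the algorithm is described by
$$\Delta(w,w',z)=\ell(w',z)-\ell(w,z).$$

Anonymous (2026, Theorem 2) proves bounds of the form
$$\overline{\rm gen}\le\frac1n\sum_{i=1}^n\inf_{t>0}\frac{I_f(W;Z_i|W_i')+\psi(t)}{t}. \tag{1}$$
Here $\psi$ is a stability condition: for every $i$, it bounds a generalized cumulant generating function (CGF) of $\Delta(W,W_i',Z)$ at a fresh point $Z$. Lemma 2 of that paper is more general. It allows a prior on the pair of hypotheses, and optimizes $t$ and the CGF separately for each $i$ and each value of $W_i'$. The paper asks whether other priors or this disintegration give sharper bounds.

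These bounds recover the correct order $1/n$ for the mean of a scalar Gaussian. We ask how far they can be taken for the mean of a Gaussian vector with $\|\mu\|\le1$ and $\operatorname{tr}\Sigma\le1$. A bound *certifies* the rate $\varepsilon$ if, for some algorithm, both the excess risk and the bound are at most $\varepsilon$ for every such $\mu$. The algorithm may be designed solely to make the bound small.

Our contributions are as follows.

- For $d\ge n\log^{3/2}n$ and worst-case $\Sigma$, the best rate certified by (1) has order $\min\{1,(d/n^4)^{1/3}\}$ (Theorem 1). A small constant accuracy therefore takes $\Theta(d^{1/4})$ samples to certify, although $O(1)$ samples achieve it.
- For the most general bound, the worst-case rate has order $\min\{1,\log(nd)/(n\log n)\}$ (Theorem 2). The corresponding sample size is $\Theta(\log d/\log\log d)$. Mutual information with the default prior already attains this order.
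- In infinite dimension, we characterize the covariances for which the framework certifies any nontrivial rate (Theorem 3).

## 2 Related Works

**Limitations of Information-Theoretic Bounds.** Haghifam et al. (2023) showed that several information-theoretic bounds fail for gradient descent. Livni (2023) and Attias et al. (2024) proved lower bounds on mutual information and conditional mutual information for all accurate learners. Feldman et al. (2026) found the optimal order of the mutual information in isotropic Gaussian mean estimation. Yueksel (2026) proved a lower bound for loss-difference conditional mutual information, and noted that it does not cover stability-scaled bounds.

**Combining Stability and Information.** Wang & Mao (2023) proposed multiplying information by a stability parameter to avoid such obstructions, and Anonymous (2026) developed the framework studied here. A lower bound on information alone does not limit this framework, since a distribution-dependent stability parameter can shrink as the dimension grows. To our knowledge, ours are the first lower bounds for it that hold for all algorithms, divergences and priors. For the sample mean and a different bound, Zhou et al. (2024) observed a loss of tightness in the vector Gaussian problem and repaired it by decomposing the loss.

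**Fingerprinting and Privacy.** We use the fingerprinting method of Bun et al. (2014), in a Gaussian and Bayesian form related to Kamath et al. (2019) and Narayanan (2023). Counting traced samples through a Gram matrix follows Dwork et al. (2015) and Attias et al. (2024); see also Voitovych et al. (2025). The quantity $\operatorname{tr}\Sigma^{1/2}$, and noise with covariance proportional to $\Sigma^{1/2}$, come from private mean estimation (Aumüller et al., 2023; Dagan et al., 2024). The new step here is to trace the *same* sample at two scales and convert this into a lower bound valid for every $f$ and prior.

## 3 Preliminaries

Throughout, $n\ge2$, and $c,C$ denote positive universal constants. We write $\asymp$ for equality up to such constants. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

The data lie in $\mathbb R^d$ or $\ell_2$, with
$$Z\sim\mathcal N(\mu,\Sigma),\qquad \|\mu\|\le1,\qquad \Sigma=\operatorname{diag}(\sigma_k^2),\qquad \sigma_k>0,\qquad \operatorname{tr}\Sigma\le1 .$$
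The loss is $\ell(w,z)=\|w-z\|^2$, so the excess risk is $\operatorname{risk}(\mu)=\mathbb E\|W-\mu\|^2$. Algorithms are measurable, have finite risk, may depend on $\Sigma$, and may output any vector. The sample mean has risk $\operatorname{tr}\Sigma/n$ and $\overline{\rm gen}=2\operatorname{tr}\Sigma/n$.

For convex $f$ with $f(1)=0$, let $D_f(P\|Q)=\mathbb E_Qf(dP/dQ)$, taken to be infinite unless $P\ll Q$. Since $W_i'$ is independent of $Z_i$,
$$I_f(W;Z_i|W_i')=D_f(P_{W,W_i',Z_i}\|P_{W,W_i'}P_Z).$$
The generalized CGF is
$$\Lambda_{f;X}(t)=\inf_{\lambda\in\mathbb R}\mathbb E f^\dagger(tX+\lambda),\qquad f^\dagger(v)=\sup_{x\ge0}\{(x-1)v-f(x)\}\ge0 .$$
For $f(x)=x\log x$ these are the mutual information and the usual centered CGF, and we drop $f$. Let $\Delta_i$ denote $\Delta$ under $P_{W,W_i'}P_Z$. Its law is symmetric, because $(W,W_i')$ is exchangeable.

**Definition 1 (Optimized Bounds).** The *shared bound* is
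$$\mathsf B_{\rm sh}(\mu)=\inf_f\frac1n\sum_{i=1}^n\inf_{t>0}\frac{I_f(W;Z_i|W_i')+\max_j\Lambda_{f;\Delta_j}(t)}{t}.$$
The *fully optimized bound* is $\mathsf B_{\rm opt}(\mu)=\frac1n\sum_i\mathsf B_i(\mu)$, where
$$\mathsf B_i(\mu)=\inf_{f,Q}\mathbb E_{W_i'}\inf_{t>0}\frac{D_f(P_{W,Z_i|W_i'}\|Q_{W|W_i'}P_Z)+\Lambda^Q_{f;\Delta|W_i'}(t)}{t}.$$
The prior $Q$ ranges over couplings of $P_W$ with itself, and the conditional CGF is computed under $Q_{W|W_i'}P_Z$. All choices may depend on $\mu$.

Every instance of (1), and hence every bound deduced from it, is at least $\mathsf B_{\rm sh}$. Both bounds in Lemma 2 of Anonymous (2026) are at least $\mathsf B_{\rm opt}$. That lemma also gives $\overline{\rm gen}\le\mathsf B_{\rm opt}$ and
$$\mathsf B_i\le\frac{I_f(W;Z_i|W_i')+\Lambda_{f;\Delta_i}(t)}{t}\quad\text{for all }f\text{ and }t>0. \tag{2}$$
In particular, $0\le\mathsf B_{\rm opt}\le\mathsf B_{\rm sh}$.

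**Definition 2 (Certified Rate).** For $\star\in\{{\rm sh},{\rm opt}\}$, let
$$\mathsf V_\star(n,\Sigma)=\inf_{\mathcal A}\sup_{\|\mu\|\le1}\max\{\operatorname{risk}(\mu),\mathsf B_\star(\mu)\}.$$
Let $\mathsf V_\star(n,d)$ be its supremum over the allowed covariances on $\mathbb R^d$.

The algorithm $W=0$ shows that $\mathsf V_\star\le1$, so the value $1$ is trivial. One could instead use the familiar certificate "optimization error plus generalization bound", namely $\mathbb E\|W-\bar Z\|^2+\mathsf B_\star$, where $\bar Z$ is the sample mean. It lies between $\max\{\operatorname{risk},\mathsf B_\star\}$ and $2\operatorname{risk}+2/n+\mathsf B_\star$, so Theorems 1 and 2 hold for it as well.

## 4 Optimal Certified Rates

### 4.1 Bounds Based on a Shared Stability Condition

**Theorem 1.** *For all $d\ge1$, we have $\mathsf V_{\rm sh}(n,d)\le C\max\{1/n,(d/n^4)^{1/3}\}$. If $d\ge n\log^{3/2}n$, then*
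$$\mathsf V_{\rm sh}(n,d)\asymp\min\left\{1,\left(\frac d{n^4}\right)^{1/3}\right\}.$$

The proof is in Appendix F. Since $\mathsf B_{\rm sh}$ uses exact CGFs, no further stability notion or divergence inserted into (1) can improve this order. The upper bound uses mutual information.

### 4.2 The Fully Optimized Bound

**Theorem 2.** *For all $d\ge1$,*
$$\mathsf V_{\rm opt}(n,d)\asymp\min\left\{1,\frac{\log(nd)}{n\log n}\right\}.$$
*The upper bound is attained by (2) with mutual information and a choice of $t$ depending on $i$.*

The proof is in Appendix G. The upper bound assigns different bands of eigenvalues to disjoint groups of samples. The lower bound shows that no algorithm avoids the cost of this splitting. Thus other divergences, other priors and disintegration together improve the worst-case certified rate by at most a constant factor.

### 4.3 Infinite Dimension

**Theorem 3.** *Let the data lie in $\ell_2$.*

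1. *If $\operatorname{tr}\Sigma^{1/2}=\infty$, then every algorithm with $\sup_{\|\mu\|\le1}\operatorname{risk}(\mu)<1$ has $\sup_{\|\mu\|\le1}\mathsf B_{\rm opt}(\mu)=\infty$. Hence $\mathsf V_{\rm opt}(n,\Sigma)=\mathsf V_{\rm sh}(n,\Sigma)=1$ for every $n$.*
2. *If $\operatorname{tr}\Sigma^{1/2}<\infty$, then*
$$\mathsf V_{\rm opt}(n,\Sigma)\le\mathsf V_{\rm sh}(n,\Sigma)\le20\left(\frac{\operatorname{tr}\Sigma}n+\frac{(\operatorname{tr}\Sigma^{1/2})^2}{n^2}\right).$$

The proof is in Appendix H.

### 4.4 Tracing a Sample at Two Scales

For a finite coordinate set $A$, write $\langle\cdot,\cdot\rangle_A$ and $\|\cdot\|_A$ for the restrictions to $A$, and put
$$S_A=\sum_{k\in A}\sigma_k,\qquad T_A=\sum_{k\in A}\sigma_k^2,\qquad U_A=\sum_{k\in A}\sigma_k^{-2}.$$
Let $G_{ik}=(Z_{ik}-\mu_k)/\sigma_k$. Let $u_A(w)$ be the normalized restriction of $w-\mu$ to $A$, or a fixed unit vector supported on $A$ if that restriction vanishes. Define
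$$Y_{iA}=\langle W-\mu,G_i\rangle_A,\qquad X_{iA}=\langle u_A(W),G_i\rangle_A,\qquad a_i=\|\Sigma^{1/2}(W-W_i')\|.$$

The first lemma eliminates $f$ and $Q$. The bound cannot distinguish the direction in which a sample is revealed from the direction in which the loss moves.

**Lemma 1.** *For all $\alpha,r>0$, every $i$ and every finite nonempty $A$,*
$$\mathsf B_i(\mu)\ge2\alpha r\left(\Pr[X_{iA}\ge r,\ a_i\ge\alpha]-\bar\Phi(r)\right).$$

The next is a weighted fingerprinting lemma.

**Lemma 2.** *Let $\theta,\kappa\in(0,1]$. Draw $\mu_k\sim\mathcal N(0,\theta\sigma_k/S_A)$ for $k\in A$, independently of each other and of the remaining coordinates of $\mu$. Outside an event of probability at most $14n/(\kappa S_A)^2$, we have $\|\mu\|_A^2\le(1+\kappa)\theta$, and $\|W-\mu\|_A^2\le\theta$ implies*
$$\sum_{i=1}^nY_{iA}\ge S_A\left(1-\frac{T_A}{n\theta}-\frac{\|W-\mu\|_A}{\sqrt\theta}-3\kappa\right).$$

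Say that sample $i$ is *$\gamma$-traced on $A$* if $\|W-\mu\|_A\le1$ and $Y_{iA}\ge\gamma S_A/n$. Tracing on a coarse block forces the loss to move, while tracing on a fine block forces large information. The bound multiplies the two.

**Lemma 3.** *Suppose the risk is at most $1$ on the unit ball. Let $A_1,\dots,A_K$ be finite coordinate sets and let $\gamma>0$. Suppose that, for a random $\mu$, with probability at least $p_0>0$ we have $\|\mu\|\le1$ and some sample is $\gamma$-traced on two of these sets. Put $p=p_0/(nK^2)$. If $\gamma S_{A_j}/n\ge4/\sqrt p$ for all $j$, then*
$$\sup_{\|\mu\|\le1}\mathsf B_{\rm opt}(\mu)\ge\frac{\gamma^2p^{3/2}}{8n^3}\min_{j<l}\frac{S_{A_j}S_{A_l}}{\sqrt{U_{A_j}}}.$$

These lemmas are proved in Appendices B–D.

### 4.5 Trading Stability for Information

The upper bounds in Theorems 2 and 3 use the following scalar construction, proved in Appendix E.

**Lemma 4.** *Let $m\ge1$, $\sigma>0$ and $\iota\in(0,1]$. Put $\nu=\sigma^2/(m^2\iota)$ and $v=24\nu(\sigma^2+\nu)$. There is a permutation-invariant algorithm on $m$ samples from $\mathcal N(\mu,\sigma^2)$ such that, for all $\mu\in\mathbb R$ and all $i$,*
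$$\operatorname{risk}(\mu)=\frac{\sigma^2}m+\nu,\qquad I(W;Z_i|W_i')\le\iota,\qquad \Lambda_{\Delta_i}(t)\le2vt^2\quad\text{whenever }vt^2\le\tfrac12 .$$

## 5 Consequences for Concrete Models

**Example 1 (One Spike and a Flat Bulk).** Let $\sigma_1^2=1/2$ and $\sigma_k^2=1/(2(d-1))$ for $2\le k\le d$, with $d\ge n^4$. Appendix F shows that $\mathsf V_{\rm sh}(n,\Sigma)\ge c$. There are at most two bands of eigenvalues, so Appendix G gives $\mathsf V_{\rm opt}(n,\Sigma)\le120/n$. Passing to a shared stability condition loses a factor of order $n$, even when the algorithm is chosen anew.

**Example 2 (Brownian Motion).** Let each sample be a standard Brownian path plus an unknown function in the unit ball of $L^2[0,1]$. In the Karhunen–Loève basis, $\sigma_k=1/((k-\frac12)\pi)$. The sample mean has risk $1/(2n)$ and generalization error $1/n$. However, $\sum_k\sigma_k=\infty$. For every $n$, any algorithm whose worst-case risk beats that of $W=0$ has $\sup_\mu\mathsf B_{\rm opt}(\mu)=\infty$.

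## 6 Limitations and Future Works

Theorem 1 does not determine the exact order for $n<d<n\log^{3/2}n$. Our upper bounds use knowledge of $\Sigma$, and our lower bounds are worst-case over $\mu$.

The lower bounds concern the framework applied to the given loss and hypothesis. They do not cover bounds that first decompose the loss or project the hypothesis. Indeed, for quadratic loss, summing scalar bounds over the eigendirections gives $O(1/n)$. It would be useful to find a substitute for this decomposition for nonseparable losses.

## A Prerequisite Facts

**Duality.** If $X$ is $Q$-integrable and its negative part is $P$-integrable, then for $t>0$,
$$\mathbb E_PX-\mathbb E_QX\le\frac{D_f(P\|Q)+\Lambda_{f;X}(t)}t, \tag{3}$$
with the CGF computed under $Q$. To see this, put $L=dP/dQ$ and integrate $(L-1)(tX+\lambda)\le f(L)+f^\dagger(tX+\lambda)$ against $Q$. We also use data processing: applying the same Markov kernel to $P$ and $Q$ cannot increase $D_f$.

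**The loss difference.** Expanding the squares gives
$$\Delta(w,w',z)=b(w,w')+2\langle w-w',z-\mu\rangle,\qquad b(w,w')=\|w'-\mu\|^2-\|w-\mu\|^2. \tag{4}$$
The term $b$ has mean zero under every coupling of $P_W$ with itself.

**Gaussian tails.** For $x>0$, we have $\varphi(x)\ge x\bar\Phi(x)$ and $\bar\Phi(x)\le e^{-3x^2/8}\bar\Phi(x/2)$. The second inequality follows by shifting the tail integral by $x/2$.

**A baseline.** If $\sigma_1^2=1/2$, the $n$-sample laws at $\mu=\pm e_1/(4\sqrt n)$ have KL divergence $1/4$. Le Cam's two-point bound on the risk gives
$$\mathsf V_{\rm sh}(n,\Sigma)\ge\mathsf V_{\rm opt}(n,\Sigma)\ge c/n. \tag{5}$$

## B Proof of Lemma 1

Let $\delta=\bar\Phi(r)$. For a pair $(w,w')$, put
$$a=\|\Sigma^{1/2}(w-w')\|,\qquad s=\Pr[X_{iA}\ge r\mid W=w,W_i'=w'].$$
Call the pair *active* if $a\ge\alpha$ and $s>\delta$. For an active pair, consider the half-spaces
$$E=\Big\{z:\sum_{k\in A}u_A(w)_k\frac{z_k-\mu_k}{\sigma_k}\ge r\Big\},\qquad H=\{z:\langle w-w',z-\mu\rangle\ge ra\}.$$
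Both have $P_Z$-measure $\delta$.

Define a kernel that keeps $(w,w')$ and resamples $z$. For an active pair, it draws from $P_Z(\cdot|H)$ if $z\in E$, and from $P_Z(\cdot|H^c)$ otherwise. For other pairs it draws from $P_Z$. The kernel preserves $P_Z$ for each pair, so it preserves $Q_{W|w'}P_Z$ for every prior $Q$.

Let $P^*$ be the image of $P_{W,W_i',Z_i}$. Given $(w,w')$, its density in $z$ relative to $P_Z$ is at most $1/\delta$, so $\Delta$ is $P^*$-integrable. Apply data processing and (3) conditionally on $W_i'$, and then average. By (4), $\Delta$ has mean zero under $QP_Z$ and $b$ has mean zero under $P^*$. Therefore
$$\mathsf B_i\ge2\,\mathbb E_{P^*}\langle W-W_i',Z-\mu\rangle.$$

For an inactive pair, the conditional mean of this inner product is zero. For an active pair, it is
$$a\varphi(r)\left(\frac s\delta-\frac{1-s}{1-\delta}\right)=\frac{a\varphi(r)(s-\delta)}{\delta(1-\delta)}\ge\alpha r(s-\delta).$$
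Thus $\mathsf B_i\ge2\alpha r\,\mathbb E[\mathbf 1\{a\ge\alpha\}(s-\delta)_+]$, which implies the claim. ∎

## C Proof of Lemma 2

Restrict all vectors to $A$, and write $S=S_A$. Put
$$\tau_k=\frac{\theta\sigma_k}S,\qquad \omega_k=\frac{\sigma_k^2}{n\tau_k+\sigma_k^2}\le\frac{\sigma_kS}{n\theta}.$$
The posterior mean is $\hat\mu_k=(1-\omega_k)\bar Z_k$. The residual $\zeta=\hat\mu-\mu$ is independent of $(Z_{[n]},R)$, and has independent coordinates $\mathcal N(0,(1-\omega_k)\sigma_k^2/n)$.

Let $y_k=n\omega_k\bar Z_k/\sigma_k$. These are independent centered Gaussians with variances $n\omega_k$. Since $\sum_iG_{ik}=y_k+n\zeta_k/\sigma_k$, setting $V=W-\hat\mu$ gives
$$\sum_iY_{iA}=\langle W-\mu,y\rangle+n\sum_k\frac{\zeta_k^2}{\sigma_k}+n\sum_k\frac{V_k\zeta_k}{\sigma_k}. \tag{6}$$

Each of $(S/\theta)\|\mu\|^2$, $(\theta/S)\|y\|^2$ and $n\sum_k\zeta_k^2/\sigma_k$ has the form $\sum_kc_kg_k^2$, with independent standard normals $g_k$ and $0\le c_k\le\sigma_k$. Each therefore has variance at most $2$. By Chebyshev's inequality, outside probability $6/(\kappa S)^2$,
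$$\|\mu\|^2\le(1+\kappa)\theta,\qquad \|y\|\le\frac{(1+\kappa)S}{\sqrt\theta},\qquad n\sum_k\frac{\zeta_k^2}{\sigma_k}\ge S\left(1-\frac{T_A}{n\theta}-\kappa\right).$$
If also $\|W-\mu\|^2\le\theta$, the first term of (6) is at least $-S(\|W-\mu\|/\sqrt\theta+\kappa)$.

The last term of (6) vanishes if $V=0$. Otherwise, let
$$e=V/\|V\|,\qquad g=\langle e,\zeta\rangle,\qquad g'=n\sum_ke_k\zeta_k/\sigma_k.$$
Given $(Z_{[n]},R)$, the variables $g,g'$ are centered Gaussians with variances at most $1$ and $n$. If $\|W-\mu\|\le1$, then $\|V\|=\langle e,W-\mu\rangle-g\le1+|g|$. The last term then has absolute value at most $(1+|g|)|g'|$, whose second moment is at most $2n+6n$. It is therefore at least $-\kappa S$ outside a further event of probability $8n/(\kappa S)^2$. Adding the three estimates proves the lemma. ∎

## D Proof of Lemma 3

By a union bound and averaging, there are $i$, $j<l$ and a fixed $\mu$ in the unit ball such that sample $i$ is traced on both $A=A_j$ and $A'=A_l$ with probability at least $p$. Put $r=\gamma S_A/n$ and $r'=\gamma S_{A'}/n$.

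Since $W_i'$ is independent of $G_i$, we have $\mathbb E\langle W_i'-\mu,G_i\rangle_A^2\le1$. Markov's inequality gives
$$\Pr\left[\langle W_i'-\mu,G_i\rangle_A>\frac r2\right]\le\frac4{r^2}\le\frac p4,\qquad \Pr\left[\sum_{k\in A}\frac{G_{ik}^2}{\sigma_k^2}>\frac{4U_A}p\right]\le\frac p4 .$$
So with probability at least $p/2$, both tracing events occur and neither of these two events does. Then $X_{iA'}\ge r'$, and Cauchy–Schwarz gives
$$r/2\le\langle W-W_i',G_i\rangle_A\le2a_i\sqrt{U_A/p}.$$

Apply Lemma 1 to $A'$ with threshold $r'$ and $\alpha=r\sqrt p/(4\sqrt{U_A})$. As $\bar\Phi(r')\le(r')^{-2}\le p/4$,
$$\mathsf B_i\ge\frac{p^{3/2}rr'}{8\sqrt{U_A}}.$$
Finally, $\mathsf B_{\rm opt}\ge\mathsf B_i/n$. ∎

## E Proof of Lemma 4

Let $R=(N_l)_{l\in\mathbb Z}$ be i.i.d. $\mathcal N(0,\nu)$. For a mesh $\eta>0$, output
$$W=\bar Z+N_{\lfloor\bar Z/\eta\rfloor}.$$
The risk is as claimed. Given the data, the noises in $W$ and $W_i'$ are either independent or identical. Let $P^1$ and $P^0$ be the Gaussian laws of $(W,W_i',Z_i)$ obtained by making the noises always independent and always identical, respectively. The actual law $P$ satisfies
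$$P\le P^1+P^0,\qquad \operatorname{TV}(P,P^1)\le\Pr[|Z_i-Z_i'|\le m\eta]. \tag{7}$$

**The CGF.** We have $\Delta_i=(W-W_i')(2Z-W-W_i')$. Under either Gaussian law, with $Z$ fresh, the factors are centered and uncorrelated, hence independent. Their variances are at most $4\nu$ and $6\sigma^2+4\nu$. Thus, when $vt^2\le1/2$, either law gives
$$\mathbb E\cosh(t\Delta_i)\le(1-vt^2)^{-1/2}\le1+vt^2.$$
Since $\cosh-1\ge0$ and $\Delta_i$ is symmetric, (7) yields $\mathbb Ee^{t\Delta_i}\le1+2vt^2$ under the actual law.

**The information.** Under $P^1$, the variables $W-W_i'$ and $W+W_i'$ are independent. Each has covariance $\sigma^2/m$ with $Z_i$ and variance at least $2\sigma^2/m^2+2\nu$. The squared multiple correlation of $Z_i$ with them is therefore at most $\iota/(1+\iota)$. Hence the information under $P^1$ is at most $\frac12\log(1+\iota)\le\iota/2$.

Now center all variables at $\mu$. By (7), the densities of $(W,W_i',Z_i)$ and $(W,W_i')$ are dominated by sums of two nondegenerate Gaussian densities that do not depend on $\mu$ or $\eta$. Along any sequence of pairs $(\mu,\eta)$ with $\eta\to0$, they converge in $L^1$ to their counterparts under $P^1$. Because $|x\log x|\le\sqrt x+x^2$, dominated convergence shows that their differential entropies converge too. The information thus converges uniformly in $\mu$, and is at most $\iota$ for small enough $\eta$. ∎

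## F Proof of Theorem 1

### F.1 Lower Bound

Take $\sigma_1^2=1/2$, and $\sigma_k^2=1/(2(d-1))$ on $A=\{2,\dots,d\}$. Then $T_A=1/2$ and $S_A\ge\sqrt d/2$. Let
$$\varepsilon=c_0\min\{1,(d/n^4)^{1/3}\},\qquad J=\frac d{n^2\varepsilon},$$
where $c_0$ is a sufficiently small universal constant. By (5), we may assume $n\varepsilon\ge1$, so that $n\ge1/c_0$. The definitions and the assumption on $d$ give
$$\frac nd\le\frac{c_0^3}{(n\varepsilon)^3},\qquad \frac{\sqrt J}n\ge\frac\varepsilon{c_0^{3/2}},\qquad J\ge\frac{\log n}{c_0}. \tag{8}$$
Suppose the risk is at most $\varepsilon$ on the unit ball. We find a mean with $\mathsf B_{\rm sh}>\varepsilon$.

**Choosing the mean.** Draw $\mu_1$ uniformly from $[-\frac12,\frac12]$. Independently, draw the other coordinates as in Lemma 2 with $\theta=1/2$ and $\kappa=1/24$. The exceptional event of that lemma has probability $e_0\le Cc_0^3/(n\varepsilon)^3$.

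Fix the other coordinates with $\|\mu\|_A^2\le3/4$, and let $F(x)$ be the mean of the first coordinate $W_1$ of the output when $\mu_1=x$. Differentiating the Gaussian likelihood gives
$$F'(x)=\sqrt2\,\mathbb E\Big[(W_1-x)\sum_iG_{i1}\Big]\le\sqrt{2n\varepsilon}.$$
Also $F(\frac12)-F(-\frac12)\ge1-2\sqrt\varepsilon\ge\frac12$. Hence $F'\ge1/4$ on a set of length at least $1/(4\sqrt{2n\varepsilon})$.

The means at which the exceptional event has conditional probability above $1/4$ have total probability at most $4e_0$. For small $c_0$, this is less than $(1-e_0)/(4\sqrt{2n\varepsilon})$. We can therefore fix $\mu$ in the unit ball at which $F'(\mu_1)\ge1/4$ and the exceptional event has probability at most $1/4$.

**Tracing in the bulk.** With probability at least $1/4$, the exceptional event does not occur and $\|W-\mu\|^2\le2\varepsilon$. Lemma 2 then gives $\sum_iY_{iA}\ge S_A/2$, so $\sum_iX_{iA}\ge n\sqrt J/6$. Consequently,
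$$\frac1n\sum_i\mathbb E(X_{iA})_+\ge\frac{\sqrt J}{24}. \tag{9}$$

**Instability in the spike.** Since $F'(\mu_1)\ge1/4$ and $W_j'$ is independent of $G_j$, some $j$ satisfies $\mathbb E[DG_{j1}]\ge1/(6n)$, where $D=(W-W_j')_1$. As $\mathbb ED^2\le4\varepsilon\le1$, Hölder's inequality gives
$$\frac1{6n}\le\frac1{12n}+\left(3\Pr\left[|D|\ge\frac1{12n}\right]\right)^{1/4}.$$
Put $\alpha=1/(17n)$. Then $\Pr[a_j\ge\alpha]\ge(12n)^{-4}/3$.

By (4), $\Delta_j$ has the law of $b+2a_jg$, with $g$ an independent standard normal. Exchanging $W$ and $W_j'$ negates $b$ and preserves $a_j$. Thus, for $x>0$,
$$\Pr[\Delta_j\ge\alpha x]\ge\frac{\bar\Phi(x/2)}{6(12n)^4}.$$
Choose $r=C_1\sqrt{\log n}$, with $C_1$ universal, so that $e^{-3r^2/8}<(12n)^{-4}/6$. The right side then exceeds $\bar\Phi(x)$ for $x\ge r$, and $\bar\Phi(r)\le1/n\le\varepsilon$.

Let $q$ be nondecreasing, with $q(g)$ distributed as $\Delta_j$. The tail comparison gives $q(x)\ge\alpha x$ for $x\ge r$. Using $(x-1)_+\le x^2$ and $\mathbb Ea_j^2\le2\varepsilon$, we also have
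$$\mathbb E[q(g)\mathbf 1\{g>r\}]\le\bar\Phi(r)+\mathbb Eb_++4\,\mathbb Ea_j^2\le10\varepsilon.$$
Since $\mathbb Eq(g)=0$, it follows that $\mathbb E[q(g)\mid g\le r]\ge-20\varepsilon$.

**Combining the two.** For each $i$, apply the following kernel to $(W,W_i',Z_i)$. Output $q(X_{iA})$ if $X_{iA}>r$. Otherwise output $q(g)$ for a fresh normal $g$ conditioned on $g\le r$.

Under $P_{W,W_i'}P_Z$, the variable $X_{iA}$ is standard normal, so the output has the law of $\Delta_j$. Under the joint law, its mean is at least $\alpha(\mathbb E(X_{iA})_+-r)-20\varepsilon$. By data processing and (3), for all $f$ and $t>0$,
$$\frac{I_f(W;Z_i|W_i')+\Lambda_{f;\Delta_j}(t)}t\ge\alpha\big(\mathbb E(X_{iA})_+-r\big)-20\varepsilon.$$
For small $c_0$, (8) gives $r\le\sqrt J/48$. Averaging over $i$ and using (8) and (9), we obtain
$$\mathsf B_{\rm sh}\ge\frac{\sqrt J}{816n}-20\varepsilon>\varepsilon.$$

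### F.2 Upper Bound

Let $\rho=\max\{1/n,(d/n^4)^{1/3}\}$. We may assume $\rho\le1$. Put $J=(n\rho)^2\ge1$ and $\nu=1/(n^2J)$, so that $d\nu\le\rho$.

**The algorithm.** Let $\pi$ be the projection onto the ball of radius $3$, and let $F(\mu)=\mathbb E\pi(\mu+\xi)$ with $\xi\sim\mathcal N(0,\Sigma)$. Projections are monotone, and $\Pr[\|\xi\|\le2]\ge3/4$. So for $\mu,\mu'$ in the unit ball,
$$\langle F(\mu)-F(\mu'),\mu-\mu'\rangle\ge\tfrac34\|\mu-\mu'\|^2.$$
The inverse of $F$ on the image of this ball is therefore $\frac43$-Lipschitz. By Kirszbraun's theorem, followed by projection, it extends to a $\frac43$-Lipschitz map from $\mathbb R^d$ into the unit ball.

Apply this map to $\frac1n\sum_i\pi(Z_i)$, and round the result to a point $h$ of a fixed finite $1/n$-net inside the unit ball. Writing $h'$ for its value on the neighboring training set, we have
$$\|h-h'\|\le\frac{10}n,\qquad \mathbb E\|h-\mu\|^2\le\frac{32}{9n}+\frac2{n^2}\le\frac6n.$$
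Let $R$ assign an independent $N_x\sim\mathcal N(0,\nu I)$ to each net point $x$, and output $W=h+N_h$. The risk is at most $7\rho$.

**The information.** Since $Z_i$ is independent of $(W_i',Z_{[n]\sim i})$,
$$I(W;Z_i|W_i')\le I(W;Z_i|W_i',Z_{[n]\sim i}).$$
Given $(Z_i,W_i',Z_{[n]\sim i})$, the output is $W_i'$ if $h=h'$, and has law $\mathcal N(h,\nu I)$ otherwise. The reference law $\frac12\delta_{W_i'}+\frac12\mathcal N(h',\nu I)$ does not depend on $Z_i$. Comparing with it gives
$$I(W;Z_i|W_i')\le\log2+\frac{(10/n)^2}{2\nu}\le51J.$$

**The CGF.** Condition on the training data. If $h=h'$, then $\Delta_i=0$. Otherwise $N_\pm=N_h\pm N_{h'}$ are independent $\mathcal N(0,2\nu I)$, and
$$\Delta_i=\langle h-h'+N_-,Y\rangle,\qquad Y=2Z-h-h'-N_+.$$
Take $t=n\sqrt J/10$. Integrating out $N_-$ gives
$$\mathbb E_{N_-}e^{t\Delta_i}\le\exp\left(\sqrt J\|Y\|+\frac{\|Y\|^2}{100}\right)\le\exp\left(25J+\frac{\|Y\|^2}{50}\right).$$
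The Gaussian vector $Y$ has mean of norm at most $4$ and covariance of trace at most $6$. Hence
$$\mathbb Ee^{\|Y\|^2/50}\le e^{32/50}(1-12/25)^{-1/2}\le e.$$
Thus $\Lambda_{\Delta_i}(t)\le26J$ for every $i$, and $\mathsf B_{\rm sh}\le77J/t=770\rho$. ∎

## G Proof of Theorem 2

### G.1 Lower Bound

Let $M=n^{20}$ and $K=\min\{n,\lfloor\log_M(d/2)\rfloor\}$. If $K<2$, the claim follows from (5). It also does if $n$ is below a universal constant. Otherwise, it suffices to prove
$$\mathsf V_{\rm opt}(n,d)\ge\varepsilon:=\frac K{1024n}.$$

Choose disjoint blocks $A_1,\dots,A_K$ of sizes $d_j=M^j$. Give each coordinate in $A_j$ variance $1/(2Kd_j)$, and give any remaining coordinates total variance $1/2$. Then
$$T_{A_j}=\frac1{2K},\qquad S_{A_j}^2=\frac{d_j}{2K},\qquad U_{A_j}=2Kd_j^2.$$
Suppose the risk is at most $\varepsilon$ on the unit ball. Draw $\mu$ independently on the blocks as in Lemma 2, with $\theta=1/(2K)$ and $\kappa=1/24$, and set its other coordinates to zero.

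Let $\Gamma_j$ be the Gram matrix of $G_1,\dots,G_n$ restricted to $A_j$. Since $\mathbb E\|\Gamma_j-d_jI\|_F^2=n(n+1)d_j$, we have $\|\Gamma_j\|_{\rm op}\le2d_j$ outside probability $2n^2/d_j$. These exceptions and those of Lemma 2 have total probability at most $Cn^3/M\le1/4$. Outside them, $\|\mu\|\le1$.

Moreover, $\Pr[\|\mu\|\le1,\ \|W-\mu\|^2>2\varepsilon]\le1/2$. So with probability at least $1/4$, no exception occurs and $\|W-\mu\|^2\le2\varepsilon$. We work on this event.

At least $K/2$ blocks satisfy $\|W-\mu\|_{A_j}^2\le4\varepsilon/K\le\theta/16$. For each of them,
$$\sum_iY_{iA_j}\ge S_{A_j}\left(1-\frac1n-\frac14-\frac18\right)\ge\frac{S_{A_j}}2,\qquad \sum_iY_{iA_j}^2\le2d_j\frac{4\varepsilon}K=16\varepsilon S_{A_j}^2.$$
Samples that are not $\frac14$-traced contribute at most $S_{A_j}/4$ to the first sum. By Cauchy–Schwarz, at least $1/(256\varepsilon)$ samples are traced on this block. There are thus at least $K/(512\varepsilon)=2n$ traced pairs of a sample and a block. Some sample is traced twice.

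Apply Lemma 3 with $\gamma=p_0=1/4$, so that $p\ge1/(4n^3)$. Its size condition holds for large $n$, because $S_{A_j}^2\ge M/(2n)$. For $j<l$,
$$\frac{S_{A_j}S_{A_l}}{\sqrt{U_{A_j}}}=\frac{\sqrt{d_l/d_j}}{(2K)^{3/2}}\ge\frac{\sqrt M}{(2n)^{3/2}}.$$
Therefore $\sup_\mu\mathsf B_{\rm opt}\ge c\sqrt M/n^9=cn>1\ge\varepsilon$.

### G.2 Upper Bound

Let $K_0=1+\lceil\log d/\log n\rceil$ and $L_j=n^{1-j}$. Define bands
$$A_j=\{k:L_j/n<\sigma_k^2\le L_j\}\quad(j<K_0),\qquad A_{K_0}=\{k:\sigma_k^2\le L_{K_0}\}.$$
As $L_{K_0}\le1/d$, we have $\sum_jL_j|A_j|\le n+1$. Let $K\le K_0$ be the number of nonempty bands. We show that $\mathsf V_{\rm opt}(n,\Sigma)\le60K/n$, which is trivial if $K>n$.

Assign $m=\lfloor n/K\rfloor\ge n/(2K)$ samples to each nonempty band, using disjoint groups. Estimate each coordinate $k\in A_j$ from its group by Lemma 4, with independent randomness and
$$\iota_k=\max\{\sigma_k^2/L_j,\ 1/m\}.$$
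Then $\nu_k\le\min\{\sigma_k^2/m,L_j/m^2\}$. The risk is at most $2/m\le4K/n$, and $v_k\le48\sigma_k^2L_j/m^2$.

For a sample $i$ assigned to $A_j$, choose $t=m/(10L_j)$. Then $v_kt^2\le\sigma_k^2/(2L_j)\le1/2$ on $A_j$. By independence, both the information and the CGF add over coordinates, and those outside $A_j$ contribute zero. By (2),
$$\mathsf B_i\le\frac1t\sum_{k\in A_j}\left(\frac{2\sigma_k^2}{L_j}+\frac1m\right)=\frac{10}m\left(2T_{A_j}+\frac{L_j|A_j|}m\right).$$
Unused samples contribute zero. Hence
$$\mathsf B_{\rm opt}\le\frac{10}n\left(2+\frac{n+1}m\right)\le\frac{60K}n.$$
Finally, $K\le2\log(nd)/\log n$. ∎

## H Proof of Theorem 3

**Part 1.** Let the worst-case risk be $\varepsilon<1$. Choose $\varepsilon<\theta_1<\theta_2<\theta_3<1$ and an integer $K$ with $K(1-\theta_1/\theta_2)>n$. Put
$$\theta=\frac{\theta_3}K,\qquad \gamma=\frac{1-\sqrt{\theta_2/\theta_3}}5,\qquad \kappa=\min\{\gamma,1-\theta_3\},\qquad p_0=\frac{1-\varepsilon/\theta_1}2.$$
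Fix any $N>0$. Since $\sum_k\sigma_k^2<\infty$ and $\sum_k\sigma_k=\infty$, every tail of the coordinates contains finite sets with $T_A\le\gamma\theta$ and arbitrarily large $S_A$. Choose disjoint such sets $A_1,\dots,A_K$ successively, with $S_{A_l}$ so large that:

- the exceptional events of Lemma 2 have total probability at most $p_0$;
- the size condition of Lemma 3 holds;
- $S_{A_j}S_{A_l}/\sqrt{U_{A_j}}\ge N$ for all $j<l$.

Draw $\mu$ independently on these blocks as in Lemma 2, with zeros elsewhere. Outside the exceptional events, $\|\mu\|^2\le(1+\kappa)\theta_3\le1$. By Markov's inequality, with probability at least $1-\varepsilon/\theta_1-p_0=p_0$, no exception occurs and $\|W-\mu\|^2\le\theta_1$.

On this event, more than $n$ blocks satisfy $\|W-\mu\|_{A_j}^2\le\theta_2/K$. For each of them,
$$\sum_iY_{iA_j}\ge S_{A_j}\left(1-4\gamma-\sqrt{\theta_2/\theta_3}\right)=\gamma S_{A_j},$$
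so some sample is $\gamma$-traced on it. Some sample is therefore traced twice. Lemma 3 bounds $\sup_\mu\mathsf B_{\rm opt}$ below by $N$ times a positive factor that does not depend on $N$. Letting $N\to\infty$ proves the claim.

**Part 2.** Write $T=\operatorname{tr}\Sigma$ and $S=\operatorname{tr}\Sigma^{1/2}$. Apply Lemma 4 independently to every coordinate, with $m=n$ and
$$\iota_k=\frac12\left(\frac{\sigma_k^2}T+\frac{\sigma_k}S\right).$$
Then $\sum_k\iota_k=1$, $\max_k\nu_k\le2T/n^2$ and $\sum_k\nu_k\le2S^2/n^2$. The output lies in $\ell_2$ almost surely, and its risk is at most $T/n+2S^2/n^2$. Moreover,
$$v:=\sum_kv_k\le\frac{48T}{n^2}\left(T+\frac{2S^2}{n^2}\right)\le\frac{48}{n^2}\left(T+\frac{S^2}{n^2}\right)^2.$$
Take $t=(2v)^{-1/2}$. Independence across coordinates gives $I(W;Z_i|W_i')\le1$. Together with Fatou's lemma, it also gives $\Lambda_{\Delta_i}(t)\le2vt^2=1$ for every $i$. Thus
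$$\mathsf B_{\rm sh}\le2\sqrt{2v}\le20\left(\frac Tn+\frac{S^2}{n^3}\right),$$
which completes the proof. ∎
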